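# How Many Exponential Terms Remove the Logarithm from the Entropic Duality Gap?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Entropic perturbation with parameter $\mu$ converts a linear program over the simplex, with $n$ columns and $m$ further equations, into an unconstrained convex program that yields a duality gap of at most $\mu\ln n$. We study how far this gap can be lowered by weighting the entropy and adding redundant columns. These choices may depend on the matrix and the costs, but not on the right-hand side or on $\mu$. For fixed $m$ and polynomially bounded integer data, we show that $n^{\Theta(m)}$ columns are necessary in the worst case, and always sufficient, to make the gap independent of $n$. For $m=4$ the number is $n^2$ up to logarithmic factors. For $m\ge5$ we bound the whole trade-off between size and gap from both sides.

## 1 Introduction

Fang [7] obtained a primal-dual pair for a linear program in Karmarkar's form from an unconstrained geometric program with one exponential term per column. He bounded its duality gap by $\mu n/e$. It is well known that $n/e$ can be replaced by $\ln n$ (see [13, 17]), and the behavior of a fixed program as $\mu\to0$ is well understood [5, 17]. A logarithm is unavoidable for the plain entropy [17], and for any equally smooth substitute that ignores the data [6, 15].

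For interior-point methods, a barrier adapted to the data replaces $n$ by the dimension [14], and up to logarithmic factors this can be done efficiently [10]. There is an entropic counterpart. If the sum over the columns is replaced by an integral over their convex hull, the gap is at most $(m+1)\mu$, by a lemma of Kalai and Vempala [9]; see also [3]. But the result is no longer a finite geometric program.

In this paper we ask what $N$ exponential terms can achieve. Fix $m\ge5$, and put
$$t=\lfloor (m+1)/3\rfloor,\qquad r=\lfloor (m+1)/2\rfloor .$$
Suppose that the data are integers of magnitude at most $2n^2$, and that the terms are chosen independently of the right-hand side and of $\mu$. We prove that the best worst-case value of gap$/\mu$ lies between
$$\ln n-\frac{\ln (N/n)}{t-1}\qquad\text{and}\qquad\max\Big\{0,\ \ln n-\frac{\ln (N/n)}{r-1}\Big\},$$
up to $O(\ln\ln n)$. Thus $n^k$ terms save only a fraction $O(k/m)$ of Fang's gap in the worst case, while about $n^{m/2}$ terms remove its dependence on $n$. We know of no earlier bounds on this trade-off.

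Sections 2 and 3 set up the enlarged program and its dual. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 gives an example that settles the exponent for $m=4$, and Section 7 lists what remains open.

## 2 Enlarged Perturbed Program

Let $A$ be an $m\times n$ matrix with columns $a_j$, where $m\ge1$. Consider
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad \sum_j x_j=1,\quad x\ge0, \tag{P}$$
$$\max\ b^Tz+w\quad\text{s.t.}\quad a_j^Tz+w\le c_j,\quad j=1,\dots,n. \tag{D}$$
Subtracting $b$ from every $a_j$ gives Karmarkar's form. As in [7], we assume that (P) has a feasible solution $x>0$. We call $v_j=(a_j,c_j)\in\mathbb R^{m+1}$ a *column*, take the $n\ge 2$ columns to be distinct, and write $V$ for their set.

An *enlargement* of size $N$ consists of weights $p_1,\dots,p_N>0$ and probability vectors $\lambda^1,\dots,\lambda^N\in\mathbb R^n$, the first $n$ of which are the unit vectors. Its columns are
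$$v_k=(a_k,c_k)=(A\lambda^k,\ c^T\lambda^k)\in\operatorname{conv}V .$$
The added columns are redundant for both (P) and (D). For $\mu>0$, the perturbed program is
$$\min\ \sum_{k=1}^N c_k\xi_k+\mu\sum_{k=1}^N\xi_k\ln\frac{\xi_k}{p_k}\quad\text{s.t.}\quad\sum_k\xi_ka_k=b,\quad\sum_k\xi_k=1,\quad\xi\ge0. \tag{P$_\mu$}$$
Fang's program is the case $N=n$, $p_k=1$.

An enlargement may depend on $(A,c)$ in any way, but it must serve all $b$ and $\mu$. The same is asked of a barrier for the feasible region of (D). Some such rule is needed, since otherwise the weights $p_j=x_j\exp[(c_j-a_j^Tz)/\mu]$ could simply encode a nearly optimal pair $(x,z)$.

## 3 Dual of (P$_\mu$) and Its Gap

The geometric dual of (P$_\mu$) is the unconstrained convex program
$$\min_{z\in\mathbb R^m}\ \mu\ln\sum_{k=1}^Np_k\exp[(a_k^Tz-c_k)/\mu]-b^Tz. \tag{D$_\mu$}$$
It has a minimizer $z$, because $b$ lies in the relative interior of the convex hull of the $a_k$. Define
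$$w=\min_{j\le n}(c_j-a_j^Tz),\qquad \ell(a,c)=(c-a^Tz-w)/\mu,$$
$$Z(\ell)=\sum_kp_ke^{-\ell(v_k)},\qquad \xi_k=p_ke^{-\ell(v_k)}/Z(\ell),\qquad x=\sum_k\xi_k\lambda^k. \tag{1}$$
The gradient of the objective at $z$ is $Ax-b$, so $x$ is feasible for (P). Also $(z,w)$ is feasible for (D). The duality gap is
$$c^Tx-b^Tz-w=\mu\,g(\ell),\qquad\text{where}\quad g(\ell)=\sum_k\xi_k\,\ell(v_k). \tag{2}$$

Call an affine function $\ell$ *supporting* if $\min_V\ell=0$, and *admissible* if in addition its cost coefficient is positive. An admissible $\ell$ determines $\mu$, $z$ and, through (1), a vector $x>0$. This $z$ solves (D$_\mu$) for $b=Ax$. Hence the *gap constant*
$$\Gamma=\sup\{g(\ell):\ \ell\text{ admissible}\}$$
is the least number such that the gap is at most $\Gamma\mu$ for all $b$ and $\mu$. Any $\mu\le\varepsilon/\Gamma$ then gives a pair of $\varepsilon$-optimal solutions.

*Observation 1:* The second derivative of the objective of (D$_\mu$) in a direction $h$ is $1/\mu$ times the variance of $a_k^Th$ under $\xi$. It is at most $\max_{j\le n}(a_j^Th)^2/\mu$ for every enlargement. So enlargements with the same $\mu$ obey the same smoothness bound.

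*Observation 2:* For Fang's program, $Z(\ell)\ge1$ and $g(\ell)=-\sum\xi_k\ln\xi_k-\ln Z(\ell)$. Hence $\Gamma\le\ln n$.

*Observation 3:* Suppose $\Gamma\le\gamma$, where $\gamma>0$. Then
$$\sum_kp_k(\ell(v_k)-\gamma)e^{-\ell(v_k)}\le0$$
for every admissible $\ell$. Terms with $\ell(v_k)\ge\gamma$ are nonnegative, and the others are at least $-\gamma p_k$. Writing $p\{\cdot\}$ for the total weight of a set of columns, we get
$$p\{\gamma+1\le\ell\le\gamma+2\}\ \le\ \kappa\,p\{\ell<\gamma\},\qquad \kappa=\gamma e^{\gamma+2}. \tag{3}$$
This is an analogue, for caps of a polytope, of the doubling condition for measures [16].

## 4 A Lower Bound

Fix integers $t\ge2$ and $q,s\ge1$. In $\mathbb R^3$ define
$$y(i,j)=(3s^2i+j^2,\ \ 3s^2i^2+2ij^2,\ \ j),\qquad 1\le i\le q,\quad 1\le j\le s.$$
The $s$ points with a common $i$ form *cluster* $i$. For $1\le k\le q$, let
$$\varphi_k(y)=y_2-2ky_1+3s^2k^2 .$$
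Its value at $y(i,j)$ is $3s^2(i-k)^2+2(i-k)j^2$. So it vanishes on cluster $k$, and it is positive on the other clusters and at the origin. For $1\le l\le s$, let
$$\varphi_{kl}(y)=y_1-3s^2k-2ly_3+l^2+\Lambda_0\,\varphi_k(y).$$
It equals $(j-l)^2$ at $y(k,j)$. For large $\Lambda_0$ it is positive on the other clusters and at the origin. Rescale all these functions to equal $1$ at the origin. Each has a positive coefficient of $y_2$.

Split $\mathbb R^{3t}$ into $t$ blocks of three coordinates. Let $V$ consist of the $n=tqs$ points that equal some $y(i,j)$ in one block and vanish in the others. The second coordinate of the first block is the cost, and the remaining $m=3t-1$ coordinates form $A$. All entries are integers between $0$ and $5q^2s^2\le2n^2$.

Choose one of the above functions, $\varphi^{(h)}$, for each block $h$, and put
$$\Phi(y^1,\dots,y^t)=1+\sum_{h=1}^t\big(\varphi^{(h)}(y^h)-1\big). \tag{4}$$
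On the original columns of block $h$, $\Phi$ agrees with $\varphi^{(h)}$. So $\Phi$ is admissible, and its zero set in $\operatorname{conv}V$ is a face.

For $\mathbf i=(i_1,\dots,i_t)\in\{1,\dots,q\}^t$, let $F(\mathbf i)$ be the face given by $\varphi_{i_1},\dots,\varphi_{i_t}$. It is the convex hull of one cluster from each block. Let $F(\mathbf i,h,l)\subseteq F(\mathbf i)$ be the face obtained by using $\varphi_{i_hl}$ in block $h$ instead, which shrinks that cluster to one point.

Call a point *mixed* if all of its blocks are nonzero. No original column is mixed. A convex combination of original columns has nonzero block $h$ exactly when it uses a column of that block, and a point of a face can use only columns of that face. Therefore:

(a) A mixed point lies in at most one face $F(\mathbf i)$.

(b) A point with nonzero block $h$ lies in $F(\mathbf i,h,l)$ for at most one $l$.

(c) A point of $F(\mathbf i)$ with zero block $h$ lies in $F(\mathbf i,h,l)$ for every $l$.

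Now take any enlargement with $\Gamma\le\gamma$, and fix $\mathbf i$. Let $M_h$ be the weight of its columns that lie in $F(\mathbf i)$ and have zero block $h$. Choose $h$ with $M_h$ largest. Then $M_h>0$, since $t\ge2$. Let $P_l$ be the weight of the columns that lie in $F(\mathbf i,h,l)$ and have nonzero block $h$.

Let $\Phi$ be the function (4) that defines $F(\mathbf i,h,l)$, and consider
$$\ell=(\gamma+1)\,(1-y^h_3/l)+\Lambda\Phi .$$
Take $\Lambda>0$ so large that $\ell\ge\gamma$ on the finitely many columns outside this face. Within the face, $\ell=0$ at the original column of block $h$, and $\ell=\gamma+1$ at every point with zero block $h$. Thus $\ell$ is admissible, and (3) and (c) give
$$M_h\le\kappa P_l,\qquad l=1,\dots,s. \tag{5}$$

Let $S$ be the set of $l$ for which $F(\mathbf i,h,l)$ contains no mixed column. For $l\in S$, each column counted in $P_l$ has a zero block $h'\ne h$, so it is counted in $M_{h'}$. By (b), no column is counted in two of the $P_l$. Summing (5) over $S$ gives
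$$|S|\,M_h\le\kappa\sum_{h'\ne h}M_{h'}\le\kappa(t-1)M_h .$$
So $|S|\le(t-1)\kappa$. By (b) again, $F(\mathbf i)$ contains at least $s-(t-1)\kappa$ mixed columns. By (a), these counts add over the $q^t$ choices of $\mathbf i$. We have proved the following.

**Theorem 1:** *For all $t\ge2$ and $q,s\ge1$ there are integer data $(A,c)$ with $m=3t-1$, $n=tqs$ and entries of magnitude at most $2n^2$, such that for every $\gamma>0$, every enlargement with $\Gamma\le\gamma$ has size*
$$N\ \ge\ n+q^t\big(s-(t-1)\gamma e^{\gamma+2}\big).$$

For fixed $t$ and $\gamma$, taking $s=\lceil2(t-1)\kappa\rceil$ gives $N=\Omega(n^t)$.

*Observation 4:* With one more row, the bound also holds for enlargements that depend on $\mu$. Put all $3t$ coordinates into $A$ and let $c=0$. For each fixed $\mu$, every $\ell$ used above then arises from some $z$. In this version the whole gap is an error of the dual solution.

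## 5 An Upper Bound

Let the data be integers of magnitude at most $2^L$, where $2^L\ge n$, and fix $K$ with $1\le K\le n$. We append a coordinate $1$ to every column. Then $V\subset\mathbb Z^d$ with $d=m+2$, and affine functions become linear. Throughout, $r=\lfloor(m+1)/2\rfloor$, and $C$ denotes constants that depend only on $m$.

We shall define a function $G(\ell)$ that changes slowly when $\ell$ is rescaled, and an enlargement for which $Z$ is within a factor $CK$ of $G$. The proof combines random sampling in the manner of [4, 8] with a packing argument modeled on Macbeath regions [1, 11].

For a linearly independent set $I\subseteq V$, let $\operatorname{vol}I$ be the $|I|$-dimensional volume of the parallelotope that it spans, with $\operatorname{vol}\emptyset=1$. Integrality of the Gram determinant and Hadamard's inequality give
$$1\le\operatorname{vol}I\le\Delta:=(\sqrt d\,2^L)^d. \tag{6}$$

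### A sample of the columns

A *flag* of a polytope is a maximal chain of nonempty faces. By the upper bound theorem for flag vectors [2, 12], a polytope of dimension at most $m+1$ with at most $\rho$ vertices has at most $C\rho^r$ flags.

For $R\subseteq V$ and $v\in V$, let $Q_v=\operatorname{conv}(R\cup\{v\})$. Let $\phi(v)$ be the number of flags of $Q_v$ that start at $\{v\}$, which is zero if $v$ is not a vertex. We claim that some $R$ has the following properties.

(R1) An intersection of two open or closed affine halfspaces that misses $R$ contains at most $K$ points of $V$.

(R2) $\sum_{v\in V}\phi(v)\le Cn(nL/K)^{r-1}$.

Take $R$ uniformly among the subsets of size $\rho=\min\{n,\lceil C_0(n/K)\ln n\rceil\}$. Pairs of halfspaces cut out at most $(n+1)^{2d}$ subsets of $V$. A given subset with more than $K$ points is missed with probability at most $n^{-C_0}$. So for a large constant $C_0$, (R1) holds with probability at least $3/4$.

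The points $v\in R$ contribute at most $C\rho^r\le Cn\rho^{r-1}$ to the sum in (R2). A random $v\notin R$ is a uniformly distributed element of the set $R\cup\{v\}$, so the expectation of $\phi(v)$ is at most $C(\rho+1)^{r-1}$. By Markov's inequality, (R2) also holds with probability at least $3/4$. We fix $R$ with both properties.

### The function $G$

Let $M\ge1$ be chosen below, and put $H=3\Delta M^2$. For supporting $\ell$ and independent $I\subseteq R$, define
$$W_I(\ell)=\frac{H^{|I|^2}\operatorname{vol}I}{\prod_{u\in I}(1+\ell(u))},\qquad G(\ell)=\max_IW_I(\ell).$$
The empty set shows that $G\ge1$. Also
$$G(\eta\ell)\le\eta^{-d}G(\ell)\qquad\text{for }0<\eta\le1. \tag{7}$$

For each $\ell$, fix a maximizing set $I_\ell$ and a vertex $v_\ell$ of $\operatorname{conv}V$ with $\ell(v_\ell)=0$. Define a point and a box by
$$y_\ell=v_\ell+\sum_{u\in I_\ell}\frac{u}{1+\ell(u)},\qquad B_\ell=\Big\{v_\ell+\sum_{u\in I_\ell}\frac{\theta_u\,u}{1+\ell(u)}:\ 1\le\theta_u\le2\Big\}.$$
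If $|I_\ell|=k$, then $B_\ell$ has $k$-dimensional volume $H^{-k^2}G(\ell)$.

Suppose that $\ell,\ell'$ are supporting and $\ell(y_{\ell'})\le T$. All terms of $\ell(y_{\ell'})$ are nonnegative, so
$$\ell(v_{\ell'})\le T,\qquad 1+\ell(u)\le(1+T)(1+\ell'(u))\quad\text{for }u\in I_{\ell'} . \tag{8}$$
Consequently
$$G(\ell')\le(1+T)^d\,W_{I_{\ell'}}(\ell)\le(1+T)^dG(\ell). \tag{9}$$

Call $\ell$ and $\ell'$ *close* if $\ell(y_{\ell'})\le2d$ and $\ell'(y_\ell)\le2d$. If $B_\ell$ and $B_{\ell'}$ share a point $y$, then $\ell(y_{\ell'})\le\ell(y)\le2d$, and likewise with the roles exchanged. So functions whose boxes meet are close. In particular, each function is close to itself.

### Counting functions that are not close

Fix $v\in V$. Every proper nonempty face $F$ of $Q_v$ has a linear function $f_F$ that vanishes on $F$ and takes values in $[1,d\Delta]$ on the other points of $R\cup\{v\}$. For a facet, choose a basis of its span from $R\cup\{v\}$, let $f_F(u)$ be the signed volume of this basis together with $u$, and use (6). Any other face is an intersection of at most $d$ facets, whose functions we add. We fix these functions.

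Let $v_\ell=v$. If the zero face $F$ of $\ell$ in $Q_v$ is proper, subtract the largest multiple of $f_F$ that keeps $\ell$ nonnegative on $Q_v$. The zero face grows strictly. Repeating this step gives
$$\ell=\sum_F\alpha_Ff_F\quad\text{on }Q_v,\qquad\alpha_F\ge0,$$
where $F$ runs over the at most $m+1$ proper faces in a flag that starts at $\{v\}$.

Put $U=H^{2d}\Delta$ and $\delta=1/(d^2\Delta)$. Comparing $I_\ell$ with $I_\ell\setminus\{u\}$ shows that
$$1+\ell(u)\le U\qquad\text{for }u\in I_\ell. \tag{10}$$
Divide $[0,\infty)$ into $[0,\delta)$, intervals $[2^i\delta,2^{i+1}\delta)$, and one unbounded interval that begins at the first number $2^i\delta\ge U$. The *type* of $\ell$ records $v_\ell$, the flag, and the interval containing each $\alpha_F$.

Let $\ell$ and $\ell'$ have the same type, and let $u\in I_{\ell'}$. By (10), $f_F(u)=0$ whenever the coefficient of $f_F$ lies in the unbounded interval. Hence
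$$\ell(u)\le2\ell'(u)+d\cdot\delta\cdot d\Delta\le2(1+\ell'(u)).$$
Since $\ell(v_{\ell'})=0$, this gives $\ell(y_{\ell'})\le2d$. By symmetry, $\ell$ and $\ell'$ are close.

So a family of supporting functions, no two of which are close, has at most one member of each type. Let $\mathcal F$ be a maximal such family. By (R2),
$$|\mathcal F|\le Cn(nL/K)^{r-1}(L+\ln M)^{m+1},$$
where $C$ does not depend on $M$. Since $n\le2^L$, we can take $M=2^{C_1L}$ with a constant $C_1$ so large that the right side is at most $M$. Then
$$|\mathcal F|\le M,\qquad |\mathcal F|\le Cn(n/K)^{r-1}L^{m+r}. \tag{11}$$

### The enlargement

Give each original column the weight $1/n$. For each $\ell'\in\mathcal F$, divide $y_{\ell'}$ by its last coordinate, which lies in $[1,d+1]$. The result belongs to $\operatorname{conv}V$. Add it as a column with weight $G(\ell')$.

Every supporting $\ell$ is close to some $\ell'\in\mathcal F$. Applying (9) with the roles exchanged, we get
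$$Z(\ell)\ge e^{-2d}G(\ell')\ge e^{-2d}(1+2d)^{-d}G(\ell). \tag{12}$$

For a bound in the other direction, fix a supporting $\ell$ and $T\ge0$, and let $\mathcal F_T=\{\ell'\in\mathcal F:\ell(y_{\ell'})\le T\}$. We claim that
$$\sum_{\ell'\in\mathcal F_T}G(\ell')\le CK(1+T)^{d+1}G(\ell). \tag{13}$$
For $T\ge M$ this follows from (9) and (11), so let $T<M$.

Call an independent set $I\subseteq R$ *major* if $W_I(\ell)\ge G(\ell)/M$. By (9) and (11), the members of $\mathcal F_T$ whose set $I_{\ell'}$ is not major contribute at most $(1+T)^dG(\ell)$.

Fix a size $k\in\{0,\dots,d\}$ for which a major set exists. Let $J$ maximize $W_J(\ell)$ among the sets of that size, and put
$$E=\operatorname{span}J,\qquad\Pi=\Big\{\sum_{u\in J}\frac{\theta_u\,u}{1+\ell(u)}:\ |\theta_u|\le1\Big\}.$$
The $k$-dimensional volume of $\Pi$ is at most $2^kH^{-k^2}G(\ell)$. We need three facts, in which every $W$ and $G$ is evaluated at $\ell$.

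(i) *Every major set $I$ of size $k$ lies in $E$.* Otherwise take $u\in I\setminus E$. By (6),
$$W_{J\cup\{u\}}\,W_{I\setminus\{u\}}\ge H^2\Delta^{-2}\,W_JW_I\ge\frac{H^2G^2}{\Delta^2M^2}>G^2,$$
which is impossible.

(ii) *If $u\in R\cap E$, then $u\in(1+\ell(u))\Pi$.* Expand $u/(1+\ell(u))$ in the vectors that generate $\Pi$. If a coefficient $\theta$ is nonzero, replacing the corresponding element of $J$ by $u$ multiplies $W_J$ by $|\theta|$. Hence $|\theta|\le1$.

(iii) *If $u\in R\setminus E$, then $\ell(u)>T$.* Indeed,
$$G\ge W_{J\cup\{u\}}\ge\frac{HG}{\Delta M(1+\ell(u))},$$
so $1+\ell(u)\ge3M$.

Call $v\in V$ *exceptional* if $\ell(v)\le T$ and $v\notin(1+T)\Pi$. By (ii) and (iii), no point of $R$ is exceptional. The complement of $(1+T)\Pi$ in $\mathbb R^d$ is a union of $2d$ open halfspaces. So by (R1) there are at most $2dK$ exceptional points.

Let $\ell'\in\mathcal F_T$ have a major set $I_{\ell'}$ of size $k$. By (i), (ii) and (8), we have $u/(1+\ell'(u))\in(1+T)\Pi$ for all $u\in I_{\ell'}$. Thus
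$$B_{\ell'}\subseteq v_{\ell'}+2d(1+T)\Pi .$$
By (8), the point $v_{\ell'}$ is either exceptional or in $(1+T)\Pi$. Hence each of these boxes lies in one of at most $2dK+1$ translates of $(2d+1)(1+T)\Pi$. The boxes are disjoint, because no two members of $\mathcal F$ are close.

Comparing $k$-dimensional volumes, or counting points if $k=0$, shows that these $\ell'$ contribute at most
$$(2dK+1)\big(2(2d+1)(1+T)\big)^kG(\ell).$$
Summing over $k$ proves (13).

The original columns contribute at most $1\le G(\ell)$ to $Z(\ell)$. So (13) gives
$$Z(\ell)\le1+\sum_{T=1}^\infty e^{-(T-1)/(d+1)}\sum_{\ell'\in\mathcal F_T}G(\ell')\le CK\,G(\ell). \tag{14}$$

### The gap

The function $\eta\mapsto\ln Z(\eta\ell)$ is convex, and its derivative at $\eta=1$ is $-g(\ell)$. For $0<\eta<1$, inequalities (7), (12) and (14) therefore give
$$(1-\eta)\,g(\ell)\le\ln\frac{Z(\eta\ell)}{Z(\ell)}\le\ln K+d\ln\frac1\eta+C.$$
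Taking $\eta=1/(2+\ln K)$, we arrive at the following result.

**Theorem 2:** *Let $m\ge1$ and $r=\lfloor(m+1)/2\rfloor$. Let $(A,c)$ have integer entries of magnitude at most $2^L$, where $2^L\ge n$. For every $K\in[1,n]$ there is an enlargement with*
$$N\le Cn(n/K)^{r-1}L^{m+r}\qquad\text{and}\qquad\Gamma\le\ln K+C\ln(2+\ln K),$$
*where $C$ depends only on $m$. In particular, $Cn^rL^{m+r}$ columns suffice for a gap constant that depends only on $m$.*

### The trade-off

For $N\ge n\ge3$, consider integer data with $m$ rows, at most $n$ columns and entries of magnitude at most $2n^2$. For each such $(A,c)$, take the infimum of $\Gamma$ over enlargements of size at most $N$. Let $\Gamma_m(n,N)$ be the largest of these infima. Assume $m\ge5$, and put $t=\lfloor(m+1)/3\rfloor$.

For a lower bound, apply Theorem 1, padded with zero rows, to
$$q=\lceil(4tN/n)^{1/(t-1)}\rceil,\qquad s=\lfloor n/(tq)\rfloor .$$
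If $s\ge1$, then $s\ge n/(2tq)$, and so $q^ts/2\ge N$. An enlargement of size at most $N$ with $\Gamma\le\gamma$ must then satisfy
$$\gamma e^{\gamma+2}\ge\frac{s}{2(t-1)}\ge\frac nC\Big(\frac nN\Big)^{1/(t-1)}.$$
Either $\gamma>\ln n$, or taking logarithms gives the lower bound stated below. If $s=0$, then $n(n/N)^{1/(t-1)}\le C$, and that bound is trivial.

For an upper bound, take $L=\log_2(2n^2)$ and
$$K=\max\{1,\ n\,(CnL^{m+r}/N)^{1/(r-1)}\}.$$
Use Theorem 2 if $K\le n$, and Observation 2 otherwise. Together these give our main result.

**Theorem 3:** *Fix $m\ge5$, and let $t=\lfloor(m+1)/3\rfloor$ and $r=\lfloor(m+1)/2\rfloor$. There is a constant $C$, depending only on $m$, such that for all $N\ge n\ge3$,*
$$\ln n-\frac{\ln(N/n)}{t-1}-C\ln\ln n\ \le\ \Gamma_m(n,N)\ \le\ \max\Big\{0,\ \ln n-\frac{\ln(N/n)}{r-1}\Big\}+C\ln\ln n .$$

## 6 A Simple Example

Fix $\gamma>0$ and let $\kappa=\gamma e^{\gamma+2}$. Choose integers $B\ge2(\gamma+2)$ and $s\ge2$ with $(1+1/\kappa)^{s-1}>\kappa^2$. Put
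$$u_0=-B^{s+1},\qquad u_j=B^j\quad(j=1,\dots,s).$$
First let $m=1$, with columns $(u_j,u_j^2)$. Suppose that weights $p_0,\dots,p_s$ achieve $\Gamma\le\gamma$ with no added column. Note that
$$(1+1/B)^2\le(1-1/B)^{-2}\le\frac{\gamma+2}{\gamma+1}.$$

We apply (3) to three kinds of quadratics in $u$. Each vanishes at exactly one column, and is scaled so that its least value on the other columns is $\gamma+1$.

- For $j\ge2$, the quadratic $(u-u_j)^2$ gives $p_1+\dots+p_{j-1}\le\kappa p_j$.
- The quadratic $(u-u_0)^2$ gives $p_1+\dots+p_s\le\kappa p_0$.
- The quadratic $(u-u_1)(u-u_0-1)$ takes its least positive value at $u_0$, and gives $p_0\le\kappa p_1$.

It follows that
$$(1+1/\kappa)^{s-1}p_1\le p_1+\dots+p_s\le\kappa^2p_1,$$
a contradiction. For large $n=s+1$, the condition on $s$ is met with $\gamma=\ln n-2\ln\ln n-O(1)$. So if exponentially large data are allowed, weights alone leave almost the whole logarithm even when $m=1$.

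Now let $m=4$, and let $Y$ be a positive integer. Take the columns with
$$a=(u,\ u^2,\ y,\ uy),\qquad c=y^2,$$
where $u\in\{u_0,\dots,u_s\}$ and $y$ is an integer with $|y|\le Y(B^{s+1}+1)$. For fixed $\gamma$, there are $n=\Theta(Y)$ columns, with entries $O(n^2)$.

For $\alpha,\beta\in\{1,\dots,Y\}$, the function $\Phi=(y-\alpha u-\beta)^2$ is admissible. Its zero face has $s+1$ vertices, one for each $u_j$. Suppose that an enlargement with $\Gamma\le\gamma$ has no column in this face except at these vertices. Adding a large multiple of $\Phi$ to the quadratics above makes them at least $\gamma$ on all columns outside the face. We then obtain the same contradiction.

Hence each of the $Y^2$ faces contains a column that is not one of its vertices. Two of the faces share at most a vertex, so $N\ge Y^2$. Together with Theorem 2, this gives the following.

**Theorem 4:** *Let $m=4$. For every fixed $\gamma>0$ there are integer data, with $n$ arbitrarily large and entries $O(n^2)$, on which $\Gamma\le\gamma$ requires $\Omega(n^2)$ columns. Conversely, for polynomially bounded integer data, $O(n^2\ln^6n)$ columns suffice to bring $\Gamma$ below an absolute constant.*

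## 7 Concluding Remarks

For fixed $m$ and polynomially bounded integer data, the dependence on $n$ in Fang's theorem can be removed without leaving the class of finite geometric programs. If one enlargement must serve all right-hand sides and all $\mu$, the worst-case price is $n^{\Theta(m)}$ terms.

Three questions remain open.

- The exponent needed for a constant gap is $1$ for $m\le2$ and $2$ for $m=4$. For $m\ge5$ we have only placed it between $\lfloor(m+1)/3\rfloor$ and $\lfloor(m+1)/2\rfloor$, and for $m=3$ between $1$ and $2$.
- Theorem 2 asserts existence. We have not studied the cost of computing the enlargement.
- Our lower bounds concern programs in the $m$ variables $z$. They do not rule out smaller geometric programs with auxiliary variables.
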